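# The Price of Length Normalization in GRPO: A Sharp Error Floor and Sharp Collapse Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) divides each response's gradient by that response's length. The TIC-GRPO analysis charges for this with a non-vanishing stationarity error proportional to the length variance $\sigma^2$. We determine the worst-case size of this error under the same assumptions, Lipschitz scores and bounded rewards. For $\sigma\ge1$ and large maximum length $T$, it is

$$\Theta\big(\min\{T,\ \sigma^{4/3}\log^{1/3}(e\sigma)\}\big).$$

The upper bound covers clipping and multiple inner updates, and it contains no inverse token probabilities. The lower bound uses one parameter and binary rewards, and it holds for every group size at small step sizes.

We also show that a length difference of one token can drive accuracy from 99% to 1%. Suppose lengths lie in $[T-w,T]$, with $T$ large and $1\le w\le T/2$. In the small-step limit, the shortest training time for such a collapse is $\Theta((T/w)^4)$ with one prompt and $\Theta((T/w)^2)$ with several. All results hold for mean-centered advantages. The one-prompt results also hold for standardized advantages when rewards are binary.

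## 1 Introduction

GRPO (Shao et al., 2024) trains a language model by comparing responses to the same prompt. Its loss averages over the tokens of each response, so short responses get more weight per token. The TIC-GRPO paper (Anonymous, 2025, Theorem 5.1) bounds the average squared policy gradient along $N$ rounds of GRPO. That bound contains the largest inverse probability $\mathcal M_N$ of a sampled token and the average variance $\bar\sigma_N^2$ of the response length. The paper suggests that these two quantities may help explain training collapse.

An upper bound does not show whether these terms are necessary, or whether they can cause collapse. We show that $\mathcal M_N$ can be removed and that the length term can be reduced to order $\bar\sigma_N^{4/3}\log^{1/3}\bar\sigma_N$, but no further. We then show that length normalization alone can cause collapse, and we determine how quickly.

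**Contributions.** We assume Lipschitz scores and bounded rewards. Advantages are either centered, or standardized with one prompt and binary rewards.

- We prove a convergence bound whose error floor has exponent $4/3$. The constant in the floor is independent of the horizon, vocabulary, dimension and group size (Theorem 5.1).
- We construct an instance that attains this floor at small step sizes, including the logarithm (Theorem 5.2).
- For lengths in $[T-w,T]$, we prove matching small-step bounds on the time to collapse. The exponent is $4$ for one prompt and $2$ for two or more (Theorems 5.3 and 5.4).

**Related Work.** The closest result is in the revised TIC-GRPO paper (Pang et al., 2026, Section 5.2), which uses centered advantages. Its length term is $T$ times the average of $\operatorname{Var}(\ell)/\mathbb E\ell$, where $\ell$ is the response length. This is at least $\bar\sigma_N^2$. With more than one inner update, that bound also retains inverse token probabilities. Its lower bounds concern the variance of a single update, rather than the error floor of a run.

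Liu et al. (2025) identified GRPO's length bias, and Fontana et al. (2026) studied its effect on shared prefixes. Song et al. (2026) studied collapse caused by stale samples, whereas our examples collapse even on-policy. The fact that standardization acts as a scalar weight for binary rewards is known (Mroueh, 2025; Davis & Recht, 2025).

Our proofs use a self-normalized exponential inequality of the kind studied by de la Peña et al. (2004), and the drift method of Hajek (1982). The collapse example borrows an idea from nonholonomic control: two oscillations out of phase can produce steady motion (Murray & Sastry, 1993).

## 2 Preliminaries: Variable-Length Responses and GRPO

### 2.1 Setup

A prompt $x$ is drawn from a fixed distribution on a finite set. A policy $\pi_\theta$ then generates a response $o=(a_1,\dots,a_\ell)$ over a finite vocabulary $\mathcal V$. The length $\ell\in\{1,\dots,T\}$ includes the stop token. We write $s_t$ for the prompt together with the first $t$ tokens. The set of transitions with positive probability does not depend on $\theta$.

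For a reward $r=r(x,o)$, define

$$J(\theta)=\mathbb E_\theta r,\qquad J_x(\theta)=\mathbb E_\theta[r\mid x],\qquad m(\theta)=\mathbb E_\theta\ell,\qquad \sigma^2(\theta)=\operatorname{Var}_\theta(\ell).$$

The response score is $S=\sum_{t\le\ell}\nabla\log\pi_\theta(a_t\mid s_{t-1})$.

The objective $J$ is that of Eq. 2 in Anonymous (2025) without the KL term, and that of Pang et al. (2026). Some calculations in the former use $\mathbb E[r/\ell]$ instead. Our theorems concern $\mathbb E r$.

### 2.2 Review of GRPO

Round $n$ starts at $\theta_n=\theta_{n,0}$. A batch consists of $B\ge1$ prompts, each with $G\ge2$ independent responses from $\pi_{\theta_n}$. The surrogate $\mathcal L(\theta)$ is the batch average of

$$\frac1\ell\sum_{t\le\ell}\min\{\rho_tA,\ \operatorname{clip}(\rho_t,1-\epsilon_{\rm low},1+\epsilon_{\rm high})A\},\qquad \rho_t=\frac{\pi_\theta(a_t\mid s_{t-1})}{\pi_{\theta_n}(a_t\mid s_{t-1})},$$

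where $\epsilon_{\rm low},\epsilon_{\rm high}>0$. The updates are

$$\theta_{n,s+1}=\theta_{n,s}+\eta\nabla\mathcal L(\theta_{n,s})\quad(0\le s<K),\qquad \theta_{n+1}=\theta_{n,K}.$$

The inner steps may reuse one batch or draw new batches from $\pi_{\theta_n}$.

Let $\mu_G$ and $\sigma_G$ be the empirical mean and standard deviation of a group's rewards. We consider two advantage rules.

- **(C) Centered:** $A=r-\mu_G$, with any prompt distribution and any bounded reward.
- **(S) Standardized:** $A=(r-\mu_G)/(\sigma_G+\delta)$ with $\delta>0$. Under this rule we always assume one prompt and $r\in\{0,1\}$.

## 3 A Decomposition of the Mean Update

At $\theta=\theta_n$ all ratios equal one, and the expected update direction is

$$\bar g(\theta)=\omega(J(\theta))\,g(\theta),\qquad g(\theta)=\mathbb E_\theta\Big[(r-J_x)\frac S\ell\Big].\tag{1}$$

Under (C), independence within a group gives (1) with $\omega=1-1/G$.

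Under (S), condition on the group's fraction $\hat p$ of correct responses. For $0<J<1$, the mean direction is

$$\frac{\hat p(1-\hat p)}{\sqrt{\hat p(1-\hat p)}+\delta}\Big(\mathbb E[S/\ell\mid r=1]-\mathbb E[S/\ell\mid r=0]\Big).$$

The bracket equals $g/(J(1-J))$. Averaging over $\hat p$ gives (1) with the polynomial

$$\omega(\mu)=\Big(1-\frac1G\Big)\mathbb E\frac1{\sqrt{p'(1-p')}+\delta},\qquad p'=\frac{1+\operatorname{Bin}(G-2,\mu)}G.$$

If $J\in\{0,1\}$, both sides of (1) vanish. Let $\omega_->0$ and $\omega_+$ be the minimum and maximum of $\omega$. Then $\omega_+/\omega_-$ equals $1$ under (C) and is at most $1+1/(2\delta)$ under (S).

Since $\nabla J=\mathbb E[(r-J_x)S]$, we have

$$m\,g=\nabla J+\Xi,\qquad \Xi=\mathbb E\Big[(r-J_x)S\Big(\frac m\ell-1\Big)\Big].\tag{2}$$

This suggests where the exponent $4/3$ comes from. A one-token response of probability $p$ contributes about $pm^2$ to the length variance. It can contribute $mp\sqrt{\log(1/p)}$ to $\Xi$, while $\|\nabla J\|$ is at most of order $\sqrt m$. The bias can therefore cancel a gradient of maximal size once $m^3\approx\sigma^4\log m$.

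## 4 The Hard Instances

All instances have $\theta\in\mathbb R$, vocabulary $\{+1,-1,\mathrm{stop}\}$ and rewards in $\{0,1\}$.

### 4.1 Phase Blocks

A *phase block* of length $d$ consists of independent tokens $a_0,\dots,a_{d-1}\in\{\pm1\}$ with

$$\mathbb P_\theta(a_t=a)=\tfrac12\big(1+\tfrac a2\cos(\theta-\pi t/d)\big).$$

Each log-probability has second derivative at most $2$ in absolute value. Nevertheless, the block can produce exact oscillations of frequency $\Theta(\sqrt d)$.

**Lemma 4.1.** *For each integer $1\le j\le\sqrt d/16$, there is a complex function $Z_j$ of the block, not depending on $\theta$, such that $|Z_j|\le2$ and $\mathbb E_\theta Z_j=e^{ij\theta}$ for all $\theta$.*

### 4.2 An Instance with Rare Early Stopping

Fix a large integer $k$, and set $d=256k^2$, $M=d+3$ and $\zeta=\sqrt{\log k}$. The first token is stop with probability

$$q(\theta)=\frac{k}{5M\zeta}\exp(\zeta\theta-\theta^2/2),$$

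in which case the reward is $0$.

Otherwise the response has length $M$. It consists of the token $+1$, a phase block of length $d$, an answer token, and stop. The answer is $+1$ with conditional probability $\frac12+\frac18\operatorname{Im}Z_k$. The reward is $1$ exactly when the answer is $+1$. Therefore

$$J=(1-q)\frac{4+\sin k\theta}8,\qquad Mg=J'-(M-1)Jq'.\tag{3}$$

### 4.3 Instances with Two Nearby Lengths

Fix $\varepsilon\in(0,1/4)$, a large $T$, and an integer $1\le w\le T/2$. Put $\gamma=w/(T-w)\le1$. Let $d$ be the largest odd integer with $2d+3\le T/2$. Set

$$k=\lfloor\sqrt d/32\rfloor,\qquad\alpha=\frac\varepsilon{100},\qquad \nu=\begin{cases}\gamma^2\alpha^2&\text{for one prompt},\\ \gamma\alpha^2&\text{for two prompts},\end{cases}\qquad\beta=\frac{\nu k}{2\sqrt d}.$$

A response has four parts:

1. A phase block of length $d$.
2. An independent block of $d$ independent votes, each equal to $+1$ with probability $1/(1+e^{\beta\theta})$.
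3. Two tokens encoding bits $X$ and $Y$. The reward is $X$.
4. Deterministic filler and stop, making the length $T-wY$.

Let $\hat\Phi=1-\varepsilon/2$ if most votes are $+1$, and $\hat\Phi=\varepsilon/2$ otherwise. Write $\Phi(\theta)=\mathbb E_\theta\hat\Phi$. For each prompt we prescribe $J_x=\mathbb EX$, $y=\mathbb EY$ and $\kappa=\operatorname{Cov}(X,Y)$ as follows.

| Instance | $J_x$ | $y$ | $\kappa$ |
|---|---|---|---|
| One prompt | $\Phi+\gamma\alpha\sin k\theta$ | $\frac12+\alpha\cos k\theta$ | $-(1+\frac\gamma2)\alpha\sin k\theta-\frac{\gamma\alpha^2}4\sin2k\theta$ |
| Two equally likely prompts $\pm$ | $\Phi\pm\alpha\sin k\theta$ | $\frac12\pm\alpha\cos k\theta$ | $-\frac{\alpha^2}4\sin2k\theta$ |

These moments can be realized exactly. They require the joint probabilities

$$P_{11}=J_xy+\kappa,\quad P_{10}=J_x-P_{11},\quad P_{01}=y-P_{11},\quad P_{00}=1-J_x-y+P_{11}.$$

Each equals $\Phi/2$ or $(1-\Phi)/2$, plus a linear combination of $\cos k\theta$, $\Phi\cos k\theta$, $\sin k\theta$ and $\sin2k\theta$. The absolute values of the coefficients sum to at most $6\alpha$.

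In these expansions, replace $\Phi,\cos k\theta,\sin k\theta,\sin2k\theta$ by $\hat\Phi,\operatorname{Re}Z_k,\operatorname{Im}Z_k,\operatorname{Im}Z_{2k}$. The resulting four numbers sum to one, and each is at least $\varepsilon/4-12\alpha>0$. Use them as the conditional law of $(X,Y)$ given the prefix. This law does not depend on $\theta$. By Lemma 4.1 and the independence of the two blocks, its expectation is the required law.

## 5 Convergence Results

We use the two assumptions of Anonymous (2025).

**Assumption 5.1 (Lipschitz score).** *For every possible transition, $\theta\mapsto\nabla\log\pi_\theta(a\mid s)$ is $L$-Lipschitz.*

**Assumption 5.2 (Bounded reward).** *We have $|r|\le R$, with $R=1$ under (S).*

Define

$$\mathcal R_N=\frac1{NK}\sum_{n=1}^N\sum_{s=0}^{K-1}\mathbb E\|\nabla J(\theta_{n,s})\|^2,\qquad \bar\sigma_N^2=\frac1N\sum_{n=1}^N\mathbb E\,\sigma^2(\theta_n),$$

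and

$$\varphi(\sigma)=\begin{cases}\sigma^2,&0\le\sigma\le1,\\ \sigma^{4/3}\log^{1/3}(e\sigma),&\sigma\ge1.\end{cases}$$

Note that $\varphi(\sigma)\le\sigma^2$ for all $\sigma$.

Constants in $O_*(\cdot)$ depend only on $L,R,T,|\mathcal V|$ and the *algorithm settings* $K,B,G,\delta,\epsilon_{\rm low},\epsilon_{\rm high}$. We do not optimize these constants. All proofs are in Appendix A.

### 5.1 The Error Floor

**Theorem 5.1 (Upper bound).** *Under Assumptions 5.1 and 5.2, GRPO with rule (C) or (S) satisfies*

$$\mathcal R_N\le C R^2L\min\{T,\varphi(\bar\sigma_N)\}+O_*\Big(\frac1{\eta N}+\eta\Big)$$

*for every $\eta>0$, every $N\ge1$ and every initialization, possibly random. The constant $C$ is absolute under (C) and depends only on $\delta$ under (S).*

For $\eta\asymp N^{-1/2}$, the remainder is $O_*(N^{-1/2})$. The next theorem shows that the first term is optimal.

**Theorem 5.2 (Lower bound).** *There are absolute constants $c,T_0,\sigma_0>0$ with the following property. For all $L>0$, $T\ge T_0$ and $\sigma>0$, there are an initialization and a one-prompt, one-parameter, binary-reward instance satisfying Assumption 5.1 for which the following holds.*

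*For either advantage rule and any algorithm settings, there is $\eta_0>0$ such that*

$$\bar\sigma_N\le\sigma\qquad\text{and}\qquad\mathcal R_N\ge cL\min\{T,\varphi(\sigma)\}$$

*whenever $\eta\le\eta_0$ and $N\le e^{\eta_0/\eta}$. The initialization is deterministic if $\sigma\ge\sigma_0$, and is a random choice between two points otherwise.*

For large $N$, this range includes every step size $\eta\asymp N^{-a}$ with $a>0$. In particular, it includes the step size used by Anonymous (2025). Under (C), scaling the rewards restores the factor $R^2$.

### 5.2 The Time to Collapse

Now suppose that all lengths lie in $[T-w,T]$ for an integer $1\le w\le T/2$. Write $\gamma=w/(T-w)\asymp w/T$. We measure training time by $\tau_N=L\eta KN$, which is unchanged by rescaling $\theta$.

**Theorem 5.3 (Limits on reward loss).** *Suppose Assumptions 5.1 and 5.2 hold and all lengths lie in $[T-w,T]$. From any deterministic $\theta_1$, GRPO with rule (C) or (S) satisfies*

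$$\mathbb EJ(\theta_{N+1})\ge J(\theta_1)-\tfrac14\omega_+R^2\gamma^2\tau_N-O_*(\eta^2N).$$

*With one prompt, it also satisfies*

$$\mathbb EJ(\theta_{N+1})\ge J(\theta_1)-R\gamma-\tfrac1{64}\omega_+R^2\gamma^4\tau_N-O_*(\eta^2N).$$

**Theorem 5.4 (Collapse at these rates).** *For each $\varepsilon\in(0,1/4)$ there are constants $C_\varepsilon,T_\varepsilon$ with the following property. For all $L>0$, $T\ge T_\varepsilon$ and $1\le w\le T/2$, there is a one-prompt, one-parameter, binary-reward instance satisfying Assumption 5.1, with lengths in $\{T-w,T\}$ and $J(\theta_1)\ge1-\varepsilon$, for which the following holds.*

*For either advantage rule and any algorithm settings, there is $\eta_0>0$ such that, for each $\eta\le\eta_0$, with probability at least $1-e^{-\eta_0/\eta}$,*

$$J(\theta_{N+1})\le\varepsilon\quad\text{for every }N\text{ with }\ \omega_-\tau_N\ge C_\varepsilon\gamma^{-4}.$$

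*Under (C), there is a two-prompt instance for which the same statement holds with $\gamma^{-2}$ in place of $\gamma^{-4}$.*

For fixed $\tau_N$, the terms $O_*(\eta^2N)$ vanish as $\eta\to0$. So for fixed $\varepsilon$ and $\delta$, the fastest collapse takes time $\Theta(\gamma^{-4})$ with one prompt and $\Theta(\gamma^{-2})$ with several. When $\gamma\ge1/4$ the two orders coincide, and the first inequality of Theorem 5.3 suffices.

Taking $w=1$ gives permanent collapse even though the length variance never exceeds $1/4$. The objective $\mathbb E[r/\ell]$ collapses too, since it lies between $J/T$ and $2J/T$.

These are worst-case statements about stochastic gradient ascent on constructed policies. They do not show that collapses observed in language models arise this way.

## A Theoretical Analysis and Proofs

### A.1 Proof Sketch

An ascent argument applied directly to $J$ controls only $\|\nabla J\|^2/m$, and removing the varying denominator costs a factor $T$. We instead use a potential that behaves like mean length times mean reward. Its extra gradient is small because $\|\nabla m\|\le\sigma\sqrt{Lm}$. We switch this potential off when $m$ is well below a threshold $H$, where $\|\nabla J\|^2\le R^2LH$ already holds. Optimizing $H$ gives Theorem 5.1.

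For the lower bounds, we compute $g$ exactly on the instances of Section 4. In the first instance, $g$ points into an interval on which $J'$ is large. In the others, $g$ is positive everywhere, while accuracy is high on the far left and low on the far right.

### A.2 Auxiliary Lemmas

Assumptions 5.1 and 5.2 hold throughout. The letter $C$ denotes a constant as in Theorem 5.1, and it may change between lines.

**Lemma A.1 (Score moments).** *Let $v$ be a unit vector and $\xi=\langle v,S\rangle$.*

1. *We have $\mathbb E[\xi\mid x]=0$ and $\mathbb E\xi^2\le Lm$.*
2. *For an event $E$ of probability $p>0$, $\mathbb E[\mathbf 1_E|\xi|/\ell]\le3p\sqrt{L\log(e/p)}$.*
3. *For any function $f(x,o)$, the gradient of $\mathbb E_\theta f$ has norm at most $\sqrt{Lm\operatorname{Var}f}$ and is $2LT\|f\|_\infty$-Lipschitz.*

In particular, $\|\nabla J\|^2\le R^2Lm$ and $\|\nabla m\|\le\sigma\sqrt{Lm}$.

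**Lemma A.2 (Length bias).** *At every $\theta$,*

$$\|\Xi\|\le CR\sqrt L\Big(\frac\sigma{\sqrt m}+\min\Big\{\sigma,\frac{\sigma^2\sqrt{\log(em)}}m\Big\}\Big).$$

**Lemma A.3 (One round).** *Condition on $\theta_n$. Let $\Gamma$ be one plus the largest norm of a token score at $\theta_n$, among the tokens used in round $n$. Let $\hat g$ be the average of the $K$ surrogate gradients, all evaluated at $\theta_n$, so that $\mathbb E\hat g=\bar g(\theta_n)$.*

1. *There is $c_*>0$, depending only on $L,R$ and the algorithm settings, such that $\eta\Gamma^2\le c_*$ implies*
$$\max_s\|\theta_{n,s}-\theta_n\|=O_*(\eta\Gamma),\qquad\|\theta_{n+1}-\theta_n-\eta K\hat g\|=O_*(\eta^2\Gamma^3).$$
2. *Suppose $F$, $\nabla F$ and the Lipschitz constant of $\nabla F$ are all $O_*(1)$. Then, for every $\eta>0$,*
$$\mathbb EF(\theta_{n+1})=F(\theta_n)+\eta K\langle\nabla F(\theta_n),\bar g(\theta_n)\rangle+O_*(\eta^2).$$
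3. *For every $\eta>0$ and $s\le K$, $\mathbb E\|\nabla J(\theta_{n,s})\|^2=\|\nabla J(\theta_n)\|^2+O_*(\eta)$.*

We also use a consequence of Hoeffding's lemma. If $|\Delta|\le D\eta$ and $\mathbb E\Delta\ge a\eta>0$, then

$$\mathbb Ee^{-\lambda\Delta}\le e^{-\lambda a\eta+\lambda^2D^2\eta^2/2}\le1\qquad\text{for }\lambda=\frac a{D^2\eta}.\tag{4}$$

### A.3 Complete Proofs

#### A.3.1 The Proof of Lemma 4.1

Let $W=\sum_ta_te^{i\pi t/d}$. Put $U=W/|W|$, with $U=0$ when $W=0$. The function $f(\theta)=\mathbb E_\theta U^j$ is a trigonometric polynomial of degree at most $d$.

The law of the block at $\theta+\pi/d$ equals the law of $(-a_{d-1},a_0,\dots,a_{d-2})$ at $\theta$. This transformation multiplies $W$ by $e^{i\pi/d}$. Hence $f(\theta+\pi/d)=e^{ij\pi/d}f(\theta)$, and every frequency of $f$ is congruent to $j$ modulo $2d$. Since $0<j<d$, we get $f(\theta)=c_je^{ij\theta}$ for a constant $c_j$.

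Next, $\mathbb EW=(d/4)e^{i\theta}$ and $\mathbb E|W-\mathbb EW|^2\le d$. Therefore

$$\mathbb E|U-e^{i\theta}|\le\frac{2\,\mathbb E|W-\mathbb EW|}{|\mathbb EW|}\le\frac8{\sqrt d}.$$

Since $|U^j-e^{ij\theta}|\le j|U-e^{i\theta}|$, we have $|c_j-1|\le8j/\sqrt d\le1/2$. Take $Z_j=U^j/c_j$. ∎

#### A.3.2 The Proof of Lemma A.1

The log-probability of a response has an $L\ell$-Lipschitz gradient. Thus

$$\mathbb P_{\theta+\lambda v}(o\mid x)\ge\mathbb P_\theta(o\mid x)\,e^{\lambda\xi-L\ell\lambda^2/2}.$$

Summing over responses gives

$$\mathbb E\big[e^{\lambda\xi-L\ell\lambda^2/2}\mid x\big]\le1\qquad(\lambda\in\mathbb R).$$

Equality holds at $\lambda=0$. The first derivative there is therefore zero and the second is nonpositive, which proves part 1.

Take $\lambda=\pm u/L$ and use $\ell\ge1$. Markov's inequality gives $\mathbb P(|\xi|/\ell\ge u)\le2e^{-u^2/(2L)}$. With $u_0=\sqrt{2L\log(e/p)}$,

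$$\mathbb E[\mathbf 1_E|\xi|/\ell]\le pu_0+\int_{u_0}^\infty2e^{-u^2/(2L)}du\le pu_0+\frac{2Lp}{eu_0}\le3p\sqrt{L\log(e/p)}.$$

This proves part 2.

For part 3, $\langle v,\nabla\mathbb Ef\rangle=\operatorname{Cov}(f,\xi)$, so Cauchy–Schwarz gives the norm bound. Along a line with unit direction $v'$, this directional derivative is locally Lipschitz. Almost everywhere its derivative is $\mathbb E[f(\xi\langle v',S\rangle+\dot\xi)]$, where $|\dot\xi|\le LT$. By part 1, this is at most $2LT\|f\|_\infty$ in absolute value. ∎

#### A.3.3 The Proof of Lemma A.2

Let $p=\mathbb P(\ell<m/2)$, so $p\le4\sigma^2/m^2$ by Chebyshev's inequality. On $\{\ell\ge m/2\}$ we have $|m/\ell-1|\le2|\ell-m|/m$. On the complement we have $|m/\ell-1|\le m/\ell$. Cauchy–Schwarz and Lemma A.1, applied in each unit direction, give

$$\|\Xi\|\le R\sqrt L\Big(\frac{4\sigma}{\sqrt m}+6Q\Big),\qquad Q=mp\sqrt{\log(e/p)},$$

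with $Q=0$ if $p=0$. Note that $Q\le2\sigma\sqrt{p\log(e/p)}\le2\sigma$.

If $p\ge m^{-2}$, then also $Q\le4\sigma^2\sqrt{2\log(em)}/m$. If $p<m^{-2}$, then $p\log(e/p)\le2\sqrt p\le2/m$, so $Q\le3\sigma/\sqrt m$. The claim follows in both cases. ∎

#### A.3.4 The Proof of Lemma A.3

Advantages are bounded by $\bar A=2R$ under (C) and by $\bar A=1/\delta$ under (S). Hence $\|\hat g\|\le\bar A\Gamma$.

*Part 1.* We show by induction that $\|\theta_{n,s}-\theta_n\|\le4s\bar A\eta\Gamma$. Suppose this holds at step $s$, and put $b=4K\bar A\eta\Gamma$. Each sampled token score has moved by at most $Lb$. Each log-ratio has absolute value at most $\Gamma b+Lb^2/2=O_*(\eta\Gamma^2)$.

For small enough $c_*$, we have $Lb\le1$, and every ratio is at most $2$ and strictly inside the clipping interval. So clipping is inactive. Each product of a ratio and a token score has norm at most $4\Gamma$, which closes the induction. This product differs from the token score at $\theta_n$ by $O_*(\eta\Gamma^3)$. Summing the $K$ updates proves part 1.

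*Moments of $\Gamma$.* The function $-\log\pi_\theta(a\mid s)$ is nonnegative and $L$-smooth. As in Lemma C.13 of Anonymous (2025), this implies $\|\nabla\log\pi_\theta\|^2\le2L\log(1/\pi_\theta)$. A token with score norm above $u$ therefore has conditional probability at most $e^{-u^2/(2L)}$. A union bound gives

$$\mathbb P(\Gamma>1+u)\le KBGT|\mathcal V|e^{-u^2/(2L)},$$

so $\mathbb E\Gamma^4=O_*(1)$.

*Part 2.* Consider

$$\big|F(\theta_{n+1})-F(\theta_n)-\eta K\langle\nabla F(\theta_n),\hat g\rangle\big|.$$

If $\eta\Gamma^2\le c_*$, part 1 and Taylor's inequality bound this by $O_*(\eta^2\Gamma^3)$. If $\eta\Gamma^2>c_*$, boundedness of $F$ and $\nabla F$ bounds it by $O_*(1+\eta\Gamma)=O_*(\eta^2\Gamma^4)$, however large the update is. Take expectations.

*Part 3.* The function $\|\nabla J\|^2$ is bounded and Lipschitz by Lemma A.1. The same two cases bound its change by $O_*(\eta\Gamma^2)$. Take expectations. ∎

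#### A.3.5 The Proof of Theorem 5.1

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $H\in[1,T]$, define

$$h(u)=u\,\chi(u/H),\qquad\Psi(u)=\int_0^u\frac{d\mu}{\omega(\mu)},\qquad F(\theta)=h(m(\theta))\,\Psi(J(\theta)).$$

By Lemma A.1, $F$ satisfies the hypothesis of Lemma A.3(2), uniformly in $H$. Equations (1) and (2) give

$$\langle\nabla F,\bar g\rangle=\big\langle\chi(m/H)\nabla J+b,\ \nabla J+\Xi\big\rangle,\qquad b=\omega(J)\Psi(J)h'(m)\frac{\nabla m}m.$$

Set

$$a=\frac\sigma{\sqrt m},\qquad z=\min\Big\{\sigma,\frac{\sigma^2\sqrt{\log(em)}}m\Big\},\qquad D=\sigma^2\sqrt{\frac{\log(em)}m}.$$

Each of $a^2$, $az$ and $\sqrt m\,z$ is at most $D$.

Since $|h'|\le C$ and $|\omega\Psi|\le R\omega_+/\omega_-$, we have $\|b\|\le CR\sqrt L\,a$. We also have $\|\Xi\|\le CR\sqrt L(a+z)$ and $\|\nabla J\|\le R\sqrt{Lm}$. Applying Young's inequality to the term $a\|\nabla J\|$ gives

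$$\|\nabla J\|(\|\Xi\|+\|b\|)+\|b\|\|\Xi\|\le\tfrac12\|\nabla J\|^2+CR^2LD.$$

Consequently,

$$\langle\nabla F,\bar g\rangle\ge\big(\chi(m/H)-\tfrac12\big)\|\nabla J\|^2-CR^2LD.$$

We claim that, at every $\theta$,

$$\langle\nabla F,\bar g\rangle\ge\tfrac12\|\nabla J\|^2-CR^2L\Big(H\mathbf 1_{H>1}+\sigma^2\sqrt{\frac{\log(eH)}H}\Big).\tag{5}$$

If $m<H/2$, the left side is zero and $\|\nabla J\|^2\le R^2LH$, so (5) holds.

If $m\ge H/2$, then $D\le C\sigma^2\sqrt{\log(eH)/H}$, because $\log(eu)/u$ decreases on $[1,\infty)$. Moreover, $\chi(m/H)<1$ only when $1\le m<H$. Hence $(1-\chi(m/H))\|\nabla J\|^2\le R^2LH\mathbf 1_{H>1}$, and (5) follows.

Insert (5) into Lemma A.3(2) and sum over $n$. The values of $F$ telescope, and $F$ is bounded. Together with Lemma A.3(3), this gives

$$\mathcal R_N\le CR^2L\Big(H\mathbf 1_{H>1}+\bar\sigma_N^2\sqrt{\frac{\log(eH)}H}\Big)+O_*\Big(\frac1{\eta N}+\eta\Big).$$

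The number $\bar\sigma_N$ is deterministic, so $H$ may depend on it. There are three cases.

- If $\bar\sigma_N\le1$, take $H=1$.
- If $1<\varphi(\bar\sigma_N)\le T$, take $H=\varphi(\bar\sigma_N)$. Then $\log(eH)\le2\log(e\bar\sigma_N)$, and both terms in the first bracket are $O(H)$.
- If $\varphi(\bar\sigma_N)>T$, use $\|\nabla J\|^2\le R^2LT$ directly. ∎

#### A.3.6 The Proof of Theorem 5.2

It suffices to treat $L=2$. Replacing $\pi_\theta$ by $\pi_{\sqrt{L/2}\,\theta}$ multiplies the Lipschitz constant, the squared gradients and the effective step size by $L/2$.

We use the instance of Section 4.2. Below, $o(1)$ refers to $k\to\infty$.

*Regularity.* We can write $q=q_0e^{-(\theta-\zeta)^2/2}$ with $q_0=k^{3/2}/(5M\zeta)\le1/2$. Thus $q$, $|q'|$ and $|q''|$ are at most $1/2$. It follows that $(\log q)''=-1$ and $|(\log(1-q))''|\le2$. The phase tokens satisfy the same bound, and the remaining transitions do not depend on $\theta$. So Assumption 5.1 holds.

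*An attracting interval.* Let $I=\{\theta:0\le k\theta\le1\}$. Uniformly on $I$,

$$q=(1+o(1))\frac k{5M\zeta},\qquad q'=(1+o(1))\frac k{5M}.$$

For $k$ above an absolute constant, (3) therefore gives

$$J'\ge\frac k{16},\qquad\sigma^2(\theta)\le M^2q\le\frac{65k^3}{\sqrt{\log k}}\qquad\text{on }I.\tag{6}$$

It also gives

$$\frac{Mg}{kJ}=\frac{\cos k\theta}{4+\sin k\theta}-\frac15+o(1).$$

The first fraction on the right exceeds $0.23$ for $k\theta\in[0,0.2]$ and is below $0.15$ for $k\theta\in[0.8,1]$. So $g$ points strictly inward on both end zones.

*Trapping.* Start at $k\theta_1=1/2$. Let $n^*$ be the first $n$ with $k\theta_n\notin[0.1,0.9]$. Constants in this step may depend on the instance and the algorithm settings.

Scores are bounded on $I$, so Lemma A.3(1) applies to every batch when $\eta$ is small. Before $n^*$, each outer increment has size $O(\eta)$ and conditional mean $\eta K\omega g+O(\eta^2)$. All inner iterates of these rounds lie in $I$.

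Choose $\lambda\asymp1/\eta$ so that (4) applies to the inward increments in both end zones, and put

$$W_n=e^{-\lambda(\theta_n-0.2/k)}+e^{\lambda(\theta_n-0.8/k)}.$$

Consider either summand at a time $n<n^*$. If it is at least one, its conditional expectation does not increase, by (4). If it is below one, its next value is $O(1)$. Therefore $\mathbb EW_{N\wedge n^*}=O(N)$. Since $W_{n^*}\ge e^{0.1\lambda/k}$,

$$\mathbb P(n^*\le N)=O(Ne^{-0.1\lambda/k}).$$

For small enough $\eta_0$, this is below any prescribed positive number whenever $\eta\le\eta_0$ and $N\le e^{\eta_0/\eta}$.

*Large $\sigma$.* Take $k=\lfloor c_1\sqrt{\min\{T,\varphi(\sigma)\}}\rfloor$ for a small absolute constant $c_1$. If $T_0$ and $\sigma_0$ are large enough, then for $T\ge T_0$ and $\sigma\ge\sigma_0$ this $k$ is large and satisfies

$$M\le T,\qquad\frac{65k^3}{\sqrt{\log k}}\le\frac{\sigma^2}2.$$

Make the escape probability at most $\min\{1/2,\sigma^2/(2T^2)\}$. By (6), $\bar\sigma_N^2\le\sigma^2$ and $\mathcal R_N\ge k^2/512$, as required.

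*Small $\sigma$.* If $\sigma<\sigma_0$, use the instance built for $\sigma_0$. Start at $k\theta_1=1/2$ with probability $\sigma^2/(2\sigma_0^2)$. Otherwise start at $k\theta_1=\pi/2+2\pi j$, for a large integer $j$.

On the interval $|k\theta-\pi/2-2\pi j|\le1$, both $q$ and $q'$ tend uniformly to zero as $j\to\infty$. By (3), for large $j$ the direction $g$ points strictly inward near both ends, and the length variance is at most $\sigma^2/4$. The same trapping argument applies there.

With small enough escape probabilities, we get $\bar\sigma_N^2\le\sigma^2$. The first starting point alone gives $\mathcal R_N\ge c'\sigma^2\ge c'\varphi(\sigma)$ for an absolute constant $c'>0$. ∎

#### A.3.7 The Proof of Theorem 5.3

We have $0\le T/\ell-1\le\gamma$ and $\mathbb E(r-J_x)^2\le R^2$. Lemma A.1 and Cauchy–Schwarz give $\|Tg-\nabla J\|\le\gamma R\sqrt{LT}$. Completing the square,

$$\langle\nabla J,g\rangle\ge-\frac{\|Tg-\nabla J\|^2}{4T}\ge-\frac{R^2L\gamma^2}4.$$

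Summing Lemma A.3(2) with $F=J$ proves the first inequality.

With one prompt, define $b=\mathbb E[1/\ell]\ge1/T$ and $\tilde J=\mathbb E[r/\ell]/b$. Then

$$g=\nabla(b\tilde J)-J\nabla b=b\nabla\tilde J+(\tilde J-J)\nabla b.$$

The standard deviation of $1/\ell$ is at most $\gamma/(2T)$. Therefore

$$|\tilde J-J|=\frac{|\operatorname{Cov}(r,1/\ell)|}b\le\frac{R\gamma}2,\qquad\|\nabla b\|^2\le\frac{L\gamma^2}{4T}.$$

Completing the square again,

$$\langle\nabla\tilde J,g\rangle\ge-\frac{(\tilde J-J)^2\|\nabla b\|^2}{4b}\ge-\frac{R^2L\gamma^4}{64}.$$

Since $b\ge1/T$, Lemma A.1 shows that Lemma A.3(2) applies to $F=\tilde J$. Sum over $n$. Replacing $\tilde J$ by $J$ at both endpoints costs at most $R\gamma$. ∎

#### A.3.8 The Proof of Theorem 5.4

As in Section A.3.6, take $L=2$. Use the instances of Section 4.3, with $T_\varepsilon$ large enough that $d\ge\max\{1024,16/\varepsilon\}$. Then $k^2\asymp T$. Only the phase and vote transitions depend on $\theta$. Since $\beta\le1$, Assumption 5.1 holds and all token scores are bounded uniformly in $\theta$.

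*The mean direction.* For each prompt, $T/\ell=1+\gamma Y$. Hence

$$T\,\mathbb E[(r-J_x)S/\ell\mid x]=J_x'+\gamma(P_{11}'-J_xy')=(1+\gamma y)J_x'+\gamma\kappa'.$$

Substitute the table in Section 4.3. With one prompt, the oscillating terms of first order in $\alpha$ that do not involve $\Phi'$ cancel directly. With two prompts, they cancel after averaging. What remains is

$$Tg=(1+\gamma\,\mathbb EY)\Phi'+\nu k\big(\cos^2k\theta-\tfrac12\cos2k\theta\big)=(1+\gamma\,\mathbb EY)\Phi'+\frac{\nu k}2.$$

The score of the vote block has variance at most $d\beta^2/4$, and $\operatorname{Var}\hat\Phi\le1/4$. Thus $|\Phi'|\le\beta\sqrt d/4=\nu k/8$, and

$$g(\theta)\ge\frac{\nu k}{4T}\qquad\text{for every }\theta.\tag{7}$$

*The accuracy.* Put

$$\theta^*=\frac8{\beta\sqrt{\varepsilon d}}=\frac{16}{\sqrt\varepsilon\,\nu k}.$$

Each vote has mean $-\tanh(\beta\theta/2)$. Since $\beta\theta^*/2\le1$, we have $\tanh(\beta\theta^*/2)\ge\beta\theta^*/4$. For $\theta\ge\theta^*$, Chebyshev's inequality therefore bounds the probability of a positive majority by $\varepsilon/4$. Hence $J(\theta)\le3\varepsilon/4+\alpha\le\varepsilon$. The symmetric argument gives $J(-\theta^*)\ge1-\varepsilon$. Start at $\theta_1=-\theta^*$.

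*The run.* Let $a=K\omega_-\nu k/(10T)$. By (7) and Lemma A.3(1), for small $\eta$ every outer increment has size $O_*(\eta)$ and conditional mean at least $2a\eta$. By (4),

$$\exp\big(-\lambda(\theta_{N+1}-\theta_1-a\eta N)\big),\qquad N\ge0,$$

is a nonnegative supermartingale for some $\lambda\asymp1/\eta$. The maximal inequality shows that, with probability at least $1-e^{-\lambda\theta^*}$,

$$\theta_{N+1}\ge-2\theta^*+a\eta N\qquad\text{for all }N.$$

Choose $\eta_0$ small enough that $\lambda\theta^*\ge\eta_0/\eta$. On this event, $J(\theta_{N+1})\le\varepsilon$ whenever $a\eta N\ge3\theta^*$. This condition is equivalent to

$$\omega_-\eta KN\ge\frac{480\,T}{\sqrt\varepsilon\,\nu^2k^2}.$$

Since $k^2\asymp T$, the right side is $O_\varepsilon(\gamma^{-4})$ for one prompt and $O_\varepsilon(\gamma^{-2})$ for two. ∎
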